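# Online service caching independent of the catalog size: Optimal regret and violation in the constrained Multi-Armed Bandit model

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-access edge computing; Service caching; Constrained multi-armed bandit; Minimax regret; Switching cost

## Abstract

An edge server that hosts $L$ out of $K$ services must learn which ones to cache, so as to minimize latency while processing tasks at a rate of at least $h$. Chu et al. bound the regret and the constraint violation for this problem by $O(K\sqrt{KT\ln(KT/\delta)})$ with probability $1-\delta$. We show that, for independent services, neither quantity needs to depend on $K$. Let $B$ be the total mean arrival rate, and let $W\le 3K$ be the sum of all mean arrival rates and latencies. Our algorithm, Constrained Age Discounting (CAD), has regret $O(\sqrt{WT(L+\ln(1/\delta))})$ up to a lower-order term, and violation $O(\sqrt{hT(L\ln(eB/h)+\ln(1/\delta))})$. It knows neither $W$ nor $B$ and needs no strictly feasible policy. We prove that both rates are minimax optimal up to absolute constants, and that both survive when service switches cause delay.

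## 1. Introduction

Interactive applications need more computation than a user device offers, and faster responses than a distant cloud can give. Multi-access edge computing (MEC) serves them by running services close to the users. An MEC server has room for only a few services, however, and the benefit of hosting one depends on demand and delays that must be learned during operation.

Chu, Zhang, Jia, Lui and Wang [1] model this service caching problem as a constrained bandit. Arrivals are always observed, the edge latency of a service is observed when it is cached, and its cloud latency is observed when it is not. Their main result, Theorem 3.1 of [1], states that the Constrained Confidence Bound (CCB) algorithm satisfies, with probability $1-\delta$,

$$
\mathrm{Reg}(T)=O\Big((K-L)\sqrt{KT\ln\tfrac{2KT}{\delta}}\Big),\qquad \mathrm{Vio}(T)=O\Big(K\sqrt{KT\ln\tfrac{2KT}{\delta}}\Big).
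$$

Related semi-bandit and caching models admit regret of order $\sqrt{KLT}$, up to logarithms [2–5]. All these bounds grow with the catalog, even if most of its services are almost never requested.

In this paper we show that the cost of learning is determined by the workload, and we find its exact order. For independent services, with $\ell=\ln(32/\delta)$, CAD achieves

$$
\mathrm{Reg}(T)\le O\Big(\sqrt{WT(L+\ell)}+L+\ell\Big),\qquad \mathrm{Vio}(T)\le O\Big(\sqrt{hT\big(L\ln\tfrac{eB}{h}+\ell\big)}\Big).
$$

Neither bound contains $K$, $\ln K$ or $\ln T$. For bounded workload and fixed $\delta$, both are $O(\sqrt{LT})$ once $T\ge L$, however large the catalog is. We give matching lower bounds. CAD also improves on CCB when services are arbitrarily dependent, and it loads only $O(\sqrt{LWT})$ services in total.

Section 2 states the model. Section 3 presents CAD with its upper and lower bounds, and Section 4 treats switching cost. Section 5 reviews related work and Section 6 concludes. The proofs are in the appendices.

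## 2. System model and problem formulation

### 2.1. System model

Let $\mathcal K=\{1,\dots,K\}$ be the set of services. In each slot $t=1,\dots,T$, the server caches a set $\mathcal L_t$ of at most $L$ services. Service $i$ has arrival rate $\beta_i^t$, aggregate edge latency $m_i^t$ and aggregate cloud latency $c_i^t$, all in $[0,1]$. The vectors $(m^t,c^t,\beta^t)$ are i.i.d. over time, with unknown mean $(m,c,\beta)$. The server observes every $\beta_i^t$, together with $m_i^t$ for $i\in\mathcal L_t$ and $c_i^t$ for $i\notin\mathcal L_t$.

To cover dependent services, let $\chi$ be a known integer such that $\mathcal K$ can be split into $\chi$ classes, each consisting of mutually independent services. The classes need not be known. Independent services have $\chi=1$, and $\chi=K$ is always valid. The three variables of one service may be arbitrarily dependent.

Define

$$
M=\sum_i m_i,\qquad C=\sum_i c_i,\qquad B=\sum_i\beta_i,\qquad W=M+C+B .
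$$

We call $W$ the *workload*. It is at most $3K$. If each task has latency at most one, then $m_i,c_i\le\beta_i$, and so $W\le3B$.

### 2.2. Problem formulation

Let $\mathcal X=\{x\in[0,1]^K:\mathbf 1^\top x\le L\}$. For a threshold $h>0$, the benchmark is

$$
\mathrm{OPT}=\min\{x^\top m+(\mathbf 1-x)^\top c:\ x\in\mathcal X,\ \beta^\top x\ge h\}.\tag{1}
$$

We assume only that (1) is feasible, which implies $h\le\min\{L,B\}$. Let $x^*$ be an optimal vertex. As in [1],

$$
\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\sum_{i\in\mathcal L_t}m_i^t+\sum_{i\notin\mathcal L_t}c_i^t\Big)-T\cdot\mathrm{OPT},\qquad
\mathrm{Vio}(T)=\Big[hT-\sum_{t=1}^T\sum_{i\in\mathcal L_t}\beta_i^t\Big]^+ .
$$

Upper bounds against (1) also hold against the best feasible fixed set of services. For $\delta\in(0,1)$, put

$$
\ell=\chi\ln(32/\delta),\qquad \Lambda=L+\ell,\qquad D=L\ln(eB/h)+\ell .
$$

Throughout, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants only.

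## 3. CAD and its performance analysis

CAD discounts each latency estimate according to how long it has gone without being refreshed. An overestimate then cannot keep a service in the wrong place for long, and the exploration spent on a service scales with its own latency.

### 3.1. Algorithm

Time is divided into *stages*, stages into *epochs*, and epochs into *rounds*. An epoch has $N$ rounds. Each round has $\tau$ *measured* slots and at most two *warm-up* slots, whose latency feedback is ignored. The ratio $\theta=\tau/N$ is constant within a stage.

Each service has an *edge arm* and a *cloud arm*. Suppose that, at the start of a round, an arm has $n$ samples from the measured slots of the current stage, with sum $S_n$. Its estimate is $\hat\mu=S_n/\max\{n,\tau\}$. The arm also has an *age* $A\in[1,N]$, and its index is

$$
u=\Big(1-\frac AN\Big)\hat\mu-\min\Big\{16,\ \frac{wA}{N}\Big\},\qquad
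w=\begin{cases}0&\text{for an edge arm,}\\ 1/\theta&\text{for a cloud arm.}\end{cases}\tag{2}
$$

Write $\check m$ and $\check c$ for the vectors of edge and cloud indices.

Suppose the round starts after $t$ slots. Let $s$ be the largest power of two not exceeding $t$, and let $\bar\beta$ be the average of $\beta^1,\dots,\beta^s$. Put $z_s=1+\log_2(T/s)$. CAD finds an optimal vertex $\hat x$ of

$$
\min\Big\{(\check m-\check c)^\top x:\ x\in\mathcal X,\ \ \bar\beta^\top x\ge h_s:=h-\sqrt{2hz_s\ell/s}\Big\},\tag{3}
$$

and takes $\hat x=0$ if (3) is infeasible.

A vertex of the intersection of $\mathcal X$ with a half-space lies on an edge of $\mathcal X$. Hence $\hat x=(1-p)\mathbf 1_{\mathcal S^+}+p\mathbf 1_{\mathcal S^-}$ for some $p\in[0,1]$, where the two sets have size at most $L$ and differ by at most one addition, removal or exchange. For the same reason, $x^*$ has at most $L+1$ nonzero entries. Label the sets so that $\bar\beta^\top\mathbf 1_{\mathcal S^+}\ge\bar\beta^\top\mathbf 1_{\mathcal S^-}$, and let $k=[\lfloor p\tau\rfloor-1]^+$.

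**Procedure 1.** Constrained Age Discounting.

**Input:** $\mathcal K,L,h,T,\delta,\chi$. **Output:** the cached set in each slot. The procedure halts after slot $T$.

1. *Calibration.* Keep the cache empty up to the first slot $t_0$ at which $Q=\sum_{t\le t_0}\sum_i(c_i^t+\beta_i^t)\ge4\Lambda$. Let $\theta$ be the largest number $2^j$, $j\in\mathbb Z$, not exceeding $\Lambda t_0/Q$.
2. *New stage.* Erase all latency samples. Set $P=0$, $N=\max\{1,1/\theta\}$ and $\tau=\theta N$.
3. *New epoch.* Set every age to $1$, and play $N$ rounds as follows.
   - (a) Solve (3) to obtain $\mathcal S^+$, $\mathcal S^-$ and $k$.
   - (b) Cache $\mathcal S^+$ for one warm-up slot and $\tau-k$ measured slots. If $k>0$, then cache $\mathcal S^-$ for one warm-up slot and $k$ measured slots. After each measured slot $t$, add $\sum_{i\in\mathcal L_t}m_i^t$ to $P$. As soon as $P>\Lambda\sqrt{T/\theta}$, replace $\theta$ by $\theta/4$ and go to Step 2.
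   - (c) Let $x_i$ be the fraction of the round's measured slots in which $i$ was cached. Subtract $\tau x^\top\check m$ from $P$. Update every age by $A\leftarrow(1-y)A+1$, where $y=x_i$ for the edge arm of $i$ and $y=1-x_i$ for its cloud arm.
4. Double $N$ and $\tau$, and go to Step 3.

The counter $P$ compares realized and predicted edge latency. It shortens the rounds if the unknown workload proves too large for them.

**Theorem 3.1.** *On every feasible instance, with probability at least $1-\delta$, CAD satisfies*

$$
\mathrm{Reg}(T)\le O\big(\sqrt{WT\Lambda}+\Lambda\big),\qquad \mathrm{Vio}(T)\le O\big(\sqrt{hTD}\big),
$$

*and plays $O(\sqrt{WT/\Lambda})$ rounds.*

**Proof.** See Appendix A. □

**Remark.** CAD keeps the linear programming step of CCB. The guarantees compare as follows.

(1) For $\chi=1$, even the heaviest workload gives regret $O(\sqrt{KT(L+\ell)})$ and violation $O(L\sqrt{T\ln(eK/L)}+\sqrt{LT\ell})$. Here we used $\mathrm{Reg}(T)\le KT$ and $h\ln(eB/h)\le L\ln(eK/L)$.

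(2) With no independence assumption, $\chi=K$ gives regret $O(K\sqrt{T\ln(32/\delta)})$ and violation $O(\sqrt{KLT\ln(32/\delta)})$. In the range $L<K/2$ analyzed in [1], both improve on CCB by a factor of order at least $\sqrt K$.

(3) Some limit on dependence is necessary for removing $K$. If all variables of a slot equal one Bernoulli variable of mean at most $1/2$, then the regret of every algorithm has standard deviation $\Omega(\sqrt{KWT})$.

(4) Feedback from uncached services is also necessary. Let $L=h=1$, let one unknown service have $c_i^t=\beta_i^t=1$, and let all other variables vanish. Then $W=2$, yet a learner that observes only cached services has worst-case expected regret and violation $\Omega(\min\{K,T\})$. So no bound for general semi-bandits implies Theorem 3.1.

### 3.2. Lower bounds

Fix integers $L\ge1$ and $d\ge2$, and a number $\omega\in(0,1/2]$. Consider the feasible instances with $K=dL$ independent services, threshold $h=L\omega$, and all means at most $\omega$. They satisfy $B\le dh$ and $W\le3dh$.

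**Theorem 3.2.** *There is an absolute constant $a_1\ge1$ with the following property. Let $\delta\le1/16$ and $\omega T\ge a_1(d+\ln(1/\delta))$. For every algorithm, possibly randomized, each of the bounds*

$$
\mathrm{Reg}(T)\ge\Omega\Big(\sqrt{dhT\big(L+\ln\tfrac1\delta\big)}\Big),\qquad
\mathrm{Vio}(T)\ge\Omega\Big(\sqrt{hT\big(L\ln(ed)+\ln\tfrac1\delta\big)}\Big)
$$

*holds with probability at least $\delta$ on some instance of this class.*

**Proof.** See Appendix B. □

Both bounds match Theorem 3.1 with $\chi=1$. Each applies even to algorithms that ignore the other objective, so CAD attains the two separate minimax rates simultaneously.

## 4. Service switch-aware online caching

### 4.1. Problem formulation

A service takes time to load, which changes its latency in its first cached slot [1, Section 4]. For $i\in\mathcal L_t\setminus\mathcal L_{t-1}$, with $\mathcal L_0=\emptyset$, we therefore replace $m_i^t$ by an arbitrary value in $[0,1]$, both in the feedback and in the regret. The benchmark pays no switching cost, and the violation is defined as before.

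### 4.2. Performance of CAD

**Theorem 4.1.** *With switching cost, the bounds of Theorem 3.1 still hold with probability at least $1-\delta$. On the same event,*

$$
\sum_{t=1}^T|\mathcal L_t\setminus\mathcal L_{t-1}|=O\big(\sqrt{LWT}\big).
$$

**Proof.** See Appendix C. □

For comparison, [1, Lemma 4.1] states regret $O(\sqrt{KLT\ln T})$ for a separate elimination algorithm. CAD needs no modification, and by Theorem 3.2 it remains optimal for independent services.

## 5. Related work

Earlier results can be grouped by whether they include a long-term constraint. Without one, the minimax expected regret of semi-bandits is of order $\sqrt{KLT}$ [2], and confidence bounds attain it up to a logarithm [3]. Perrault et al. [6] adapt to covariances and sparse outcomes. With constraints, optimistic linear programs appear in Agrawal and Devanur [7] and were extended to multiple plays in [4,8]. Liu et al. [9] obtain logarithmic instance-dependent regret and zero violation in their model. Theorem 3.2 excludes zero violation uniformly over the instances considered here.

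A second distinction is the feedback. For a single play and fully observed stationary constraints, Stradi et al. [10] obtain violation $O(\sqrt{T\ln(KT/\delta)})$, and they allow adversarial losses. Caching with known utilities and no rate constraint admits catalog-free regret $O(\sqrt{LT})$ [11]. When costs are unknown and observed only on a miss [12], Yang et al. [5] obtain $\tilde O(\sqrt{KLT})$.

Several of our tools have precedents. Recency-based exploration goes back to Sutton [13] and was analyzed for bandits by Oksanen and Koivunen [14]. Our cancellation of estimation error against age is analogous to inverse-gap weighting [15]. We also use block schedules for switching cost [16], peeling as in MOSS [17], Janson's splitting into independent classes [18], and the doubling trick. Lemma A.3 is in the spirit of dimension-free mean estimation [19].

The closest work is [1], whose model and performance measures we retain. To our knowledge, neither catalog-free bounds nor matching lower bounds were known for that model.

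## 6. Conclusion and future work

We have determined the minimax regret and violation of online caching with independent services. They depend on the workload and not on the catalog size, and one deterministic algorithm attains both, with or without switching cost. Three questions remain.

(1) *Practical constants.* Our constants are large, and we have not evaluated CAD experimentally.

(2) *Dependent services.* We have not determined the optimal dependence on $\chi$ and $\delta$ jointly.

(3) *Unequal service sizes.* Our rounding step uses the cardinality constraint and does not directly extend to a knapsack constraint.

## Appendix A. Proof of Theorem 3.1

Put $\delta_0=\delta/32$, so that $e^{-z\ell/\chi}=\delta_0^z$. We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $\lambda$ with probability at most $1/\lambda$.

**Lemma A.1.** *Let $z\ge1$. Each inequality below holds with probability at least $1-\delta_0^z$.*

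*(a) Let $X^t$ be one of $m^t,c^t,\beta^t$, with mean $\mu$, and let $v^t\in[0,1]^K$ be chosen before slot $t$. Put $U_t=\sum_{s\le t}(v^s)^\top X^s$ and $\bar U_t=\sum_{s\le t}(v^s)^\top\mu$. For fixed $\eta\in(0,1]$,*

$$
U_t\le(1+\eta)\bar U_t+z\ell/\eta\ \ \text{for all }t,\qquad U_t\ge(1-\eta/2)\bar U_t-z\ell/\eta\ \ \text{for all }t .
$$

*(b) Let $Y_i\ge0$ be independent within each class, with $\Pr(Y_i>y)\le p_ie^{-y}$ for all $y>0$. For fixed $v_i\in[0,1]$,*

$$
\sum_iv_iY_i\le2\sum_iv_ip_i+2z\ell .
$$

**Proof.** (a) For $Y\in[0,1]$ and real $\lambda$, we have $\mathbb Ee^{\lambda Y}\le\exp((e^\lambda-1)\mathbb EY)$. Let $Z_t^j$ be the contribution of class $j$ to $\lambda U_t-(e^\lambda-1)\bar U_t$. Then $\chi^{-1}\sum_je^{Z_t^j}$ is a supermartingale, and it dominates $\exp(\chi^{-1}\sum_jZ_t^j)$ by convexity. So $\sum_jZ_t^j\le z\ell$ for all $t$, with the stated probability. Take $\lambda=\pm\eta$, and use $e^\eta-1\le\eta+\eta^2$ and $1-e^{-\eta}\ge\eta-\eta^2/2$.

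(b) Integrating the tail gives $\mathbb Ee^{Y_i/2}\le1+p_i$, so $\mathbb Ee^{v_iY_i/2}\le e^{v_ip_i}$ by Jensen's inequality. Combine the classes as in (a). □

If $\bar U_T\le V$ for a constant $V$, then (a) with $\eta=\min\{1,\sqrt{\ell/V}\}$ gives, with probability at least $1-\delta_0$,

$$
U_t-\bar U_t\le2\sqrt{V\ell}+2\ell\quad\text{for all }t\le T.\tag{4}
$$

The next bound is proportional to the mean. It can therefore be summed over any number of services.

**Lemma A.2.** *Let $S_n$ be the partial sums of i.i.d. variables in $[0,1]$ with mean $\mu$. For $\eta\in(0,1]$, put $Z_n=\eta(S_n-n\mu)-\eta^2\mu n$. Then, for $v>0$,*

$$
\Pr\Big(\max_{n\le t}Z_n\ge v\Big)\le\min\Big\{1,\frac{2\eta^2\mu t}{v^2}\Big\}e^{-v/3}.
$$

**Proof.** The process $e^{Z_n}$ is a supermartingale, so the probability is at most $e^{-v}$. Let $\sigma$ be the first crossing time, capped at $t$, and let $\phi(z)=e^z-1-z\ge0$. Optional stopping gives $\mathbb E\phi(Z_\sigma)\le-\mathbb EZ_\sigma\le\eta^2\mu t$. Hence the probability is also at most $\eta^2\mu t/\phi(v)$. Comparing power series gives $\phi(v)\ge v^2e^{v/3}/2$. □

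**Lemma A.3.** *With probability at least $1-4\delta_0$, for every power of two $s\le T$, the vector $x^*$ is feasible in (3), and every feasible $x$ satisfies $\beta^\top x\ge h-18\sqrt{hz_sD/s}$.*

**Proof.** Fix $s$. The first claim is trivial if $h_s\le0$. Otherwise it follows from Lemma A.1(a) with weights $x^*$, $z=z_s$ and $\eta=\sqrt{2z_s\ell/(sh)}<1$.

For the second claim, put $D_s=z_sD$. We may assume that $\eta:=\sqrt{D_s/(sh)}<1$. Define

$$
Z_i=\eta s\big(\bar\beta_i-(1+\eta)\beta_i\big),\qquad v_0=3\ln(eB/h),\qquad Y_i=[Z_i-v_0]^+/3 .
$$

Since $v_0\ge3$, Lemma A.2 gives $\Pr(Y_i>y)\le D_s(\beta_i/B)e^{-y}$. By Lemma A.1(b), $\sum_iY_i\le4D_s$ with probability at least $1-\delta_0^{z_s}$. Every $x\in\mathcal X$ then has $\sum_ix_iZ_i\le Lv_0+12D_s\le15D_s$, that is,

$$
\bar\beta^\top x\le(1+\eta)\beta^\top x+15\eta h .
$$

Also $h_s\ge h-2\eta h$. So a feasible $x$ with $\beta^\top x\le h$ satisfies $\beta^\top x\ge h-18\eta h$. The total failure probability is at most $2\sum_s\delta_0^{z_s}\le4\delta_0$. □

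Call a round *complete* if its Step 3(c) is executed. Only the last round of a stage can be incomplete.

**Lemma A.4.** *Fix an arm and an epoch. Let $A_b$ and $y_b$ be the arm's age and observed fraction in round $b$.*

*(a) Over the complete rounds, $\sum_by_bA_b\le N$.*

*(b) Suppose all $N$ rounds are complete. Put $X=\sum_by_b$ and $\rho=1/(X+1)$. If $\rho\ge4/N$, then at least $N/2$ rounds have both $y_b\le1/2$ and $A_b/N\ge\rho/16$.*

**Proof.** Part (a) follows by summing $y_bA_b=A_b-A_{b+1}+1$.

For (b), let $j=\lfloor N\rho/4\rfloor\ge N\rho/8$. Call $b\ge j$ good if $y_{b-j+1}+\dots+y_b\le1/2$. These window sums total at most $jX$, so at most $j+2jX\le N/2$ rounds are not good. The recursion for the age gives

$$
A_b=\sum_{r=1}^b\ \prod_{q=r}^{b-1}(1-y_q).
$$

If $b$ is good, each of the last $j$ terms is at least $1/2$. Hence $A_b\ge j/2$. □

For the next two lemmas, fix a stage and condition on its past. Put $H=\sqrt{T/\theta}$, and assume

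$$
1/T\le\theta\le T,\qquad\theta C\le3\Lambda .\tag{5}
$$

The first epoch has $N\le H$. Any later epoch follows one with $N\tau/4\le T$ measured slots. Hence every epoch has $N\le2H$ and $\tau\le2\theta H$. Summed over epochs, $\sum N\le4H$ and $\sum\tau\le4\theta H$. During an epoch, no sample count exceeds $2N\tau$.

Extend each arm's samples to an infinite sequence by pretending that it is observed in every slot after the stage ends. Among arms of one type (edge or cloud) and one class, these sequences are i.i.d. and mutually independent. To see this, attach bounded positive functions of mean one to finitely many sample positions. The arms observed in a slot are chosen before that slot, so the product of the values revealed so far is a bounded martingale. The full product therefore has mean one, which is the required factorization.

For an arm of mean $\mu$, write $a=A/N$ and $F(a)=\mu a+\min\{16,wa\}$. By (2), $u-\mu=(1-a)(\hat\mu-\mu)-F(a)$. Thus

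$$
u-\mu\le[\hat\mu-\mu]^+-F(a),\qquad[\mu-u]^+\le[\mu-\hat\mu]^++(\mu+w)a .\tag{6}
$$

Arms with $\mu=0$ have no sampling error, and we omit them from the tail estimates. Below, $\sum_b$ runs over the complete rounds of the stage, and $\tau$, $x$, $y$ and the indices take their values in round $b$.

**Lemma A.5 (Overestimation).** *For $z\ge1$, with probability at least $1-4\delta_0^z$, both*

$$
E_m=\sum_b\tau\sum_ix_i^*(\check m_i-m_i)\quad\text{and}\quad E_c=\sum_b\tau\sum_i(1-x_i^*)x_i(\check c_i-c_i)
$$

*are at most $O(z\Lambda H)$.*

**Proof.** *Step 1: the random part.* Let $\kappa=1/768$. For each arm and each possible epoch size $N\le2H$, put $\alpha=\kappa\tau$ and $\mu'=\mu+w$, and define

$$
G=\max_{0\le n\le2N\tau}\frac{\alpha\,[S_n-n\mu-\alpha\mu']^+}{\max\{n,\tau\}} .
$$

Since $\hat\mu\le1$, throughout that epoch we have

$$
[\hat\mu-\mu]^+\le\min\Big\{1,\frac{\kappa\mu'\tau}{\max\{n,\tau\}}\Big\}+\frac{G}{\kappa\tau}.\tag{7}
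$$

If $G>y>0$, then some $n\le2N\tau$ has $S_n-n\mu>\alpha\mu'+yn/(2\alpha)+y/2$. With $\eta=\min\{1,y/(2\alpha\mu')\}$, this implies

$$
\eta(S_n-n\mu)-\eta^2\mu n\ge\eta(\alpha\mu'+y/2)\ge y/2 .
$$

Lemma A.2 therefore gives

$$
\Pr(G>y)\le\min\{1,\ 4\mu N\tau/(\alpha\mu')^2\}\,e^{-y/6}.
$$

For a cloud arm, $\alpha\mu'\ge\kappa N$, so the prefactor is at most $4\theta c_i/\kappa^2$. By (5), these prefactors sum to $O(\Lambda)$.

Apply Lemma A.1(b) to the variables $G/6$, with $z_N=z+\log_2(2H/N)$. With probability at least $1-4\delta_0^z$, for all $N$,

$$
\sum_ix_i^*G_i^{\rm edge}=O(z_N\Lambda),\qquad\sum_iG_i^{\rm cloud}=O(z_N\Lambda).
$$

The last term of (7) thus contributes $O(\Lambda\sum_NNz_N)=O(z\Lambda H)$ to $E_m$ and to $E_c$.

*Step 2: the first epoch.* Here either $N=1$ and all estimates are zero, or $\tau=1$. The weights in a round sum to at most $L$. In both cases the terms $[\hat\mu-\mu]^+$ contribute at most $LN\le LH$ to each sum.

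*Step 3: later epochs.* Call the first term on the right of (7) the *charge*. We cancel the charges of an epoch $(N,\tau)$ against the terms $-F(a)$ in (6) from its predecessor $(N/2,\tau/2)$. The weights $x_i^*$ and $1-x_i^*$ are constant in time, so we may do this arm by arm. For an edge arm, all measured slots count. For a cloud arm, the measured slots in which it is unobserved count.

Let $X$ and $\rho$ be the arm's values from Lemma A.4 in the predecessor. Then $n\ge X\tau/2$, so $\tau/\max\{n,\tau\}\le3\rho$. The charge per slot is at most

$$
\min\{1,\mu'\rho/256\}\le F(\rho/16)/16 .\tag{8}
$$

The arm's total charge is thus at most $N\tau F(\rho/16)/16$. There are three cases.

- Suppose $\rho\ge8/N$. By Lemma A.4(b), the predecessor has at least $N/4$ rounds in which $a\ge\rho/16$ and the arm is unobserved for at least $\tau/4$ measured slots. These cancel the charge.
- Suppose $\rho<8/N$ and the arm is an edge arm. All $N\tau/4$ measured slots of the predecessor have $a\ge2/N\ge\rho/16$. These cancel the charge.
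- Suppose $\rho<8/N$ and the arm is a cloud arm. By the left side of (8), its charge is at most $(c_i+1/\theta)/N$ per slot in which $i$ is cached. At most $L$ services are cached at once, so all such charges in the epoch total at most $\tau C+LN$.

Over all epochs, the third case contributes at most $4\theta HC+4LH=O(\Lambda H)$. □

**Lemma A.6 (Underestimation).** *Let $\mathcal A$ be either the set of all edge arms, with $V=M$, or the set of cloud arms with $x_i^*>0$, with $V=C$. For $z\ge1$, with probability at least $1-\delta_0^z$,*

$$
\sum_{\mathcal A}\sum_b\tau y\,[\mu-u]^+\le O\big(\theta HV+z\sqrt{VT\Lambda}\big),
$$

*with an additional term $8LH$ in the cloud case.*

**Proof.** We use the second inequality of (6). By Lemma A.4(a), the age terms of an arm total at most $4\theta H(\mu+w)$. Their sum over $\mathcal A$ is at most $4\theta HV$, plus $4(L+1)H\le8LH$ in the cloud case.

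It remains to bound the terms $[\mu-\hat\mu]^+$, and we may assume $V>0$. Let $\bar n$ be an arm's final count in the stage. Then $\bar n\le T$ and $\sum_{\mathcal A}\bar n\le2LT$.

A round that starts with $n<\tau$ ends with fewer than $2\tau\le4\theta H$ samples. All such rounds together contribute at most $4\theta H\mu$ for this arm.

In every other round, $\hat\mu=S_n/n$ and the count at most doubles. So those that start with $n\in[2^j,2^{j+1})$ collect at most $3\cdot2^j$ samples in all. They contribute at most $3\Delta_j$, where

$$
\Delta_j=\max_{0\le n\le2^{j+1}}(n\mu-S_n).
$$

Set $\eta=\sqrt{\Lambda/(VT)}$ and $\epsilon=\eta(\mu+V/L)$. The arm's remaining contribution is at most

$$
3\sum_{j\ge0:\,2^j\le\bar n}\Delta_j\le6\epsilon\bar n+3\sum_{j\ge0}[\Delta_j-\epsilon2^j]^+ .\tag{9}
$$

The first terms sum over $\mathcal A$ to at most $18\eta VT=18\sqrt{VT\Lambda}$.

For the second terms, put $R_j=\Delta_j^2/(2^{j+2}\mu)$ and $q_j=2^j\epsilon^2/\mu$. A sample $Y$ satisfies $\mathbb Ee^{\lambda(\mu-Y)}\le e^{\lambda^2\mu/2}$ for $\lambda\ge0$, so Ville's inequality gives $\Pr(R_j>y)\le e^{-y}$. Define

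$$
\Gamma=\sup_j\big[R_j-2-|\ln q_j|\big]^+ .
$$

Since $\sum_j\min\{q_j,1/q_j\}\le4<e^2$, a union bound gives $\Pr(\Gamma>y)\le e^{-y}$. Using $|\ln q|\le q^{1/2}+q^{-1/2}$, we get

$$
\Delta_j-\epsilon2^j=\frac\mu\epsilon\Big(2\sqrt{q_jR_j}-q_j\Big)\le\frac\mu\epsilon\Big(2\sqrt{\Gamma+2}\;q_j^{1/2}+2q_j^{3/4}+2q_j^{1/4}-q_j\Big).
$$

For $\pi\in\{1/4,1/2,3/4\}$ and $\gamma>0$, summing a geometric series gives $\sum_j[\gamma q_j^\pi-q_j/3]^+=O(\gamma^{1/(1-\pi)})$. The last sum in (9) is therefore $O((1+\Gamma)\mu/\epsilon)$.

Finally, $\mu/\epsilon=v/\eta$ with $v=\mu/(\mu+V/L)$. These weights lie in $[0,1]$ and sum over $\mathcal A$ to at most $L$. By Lemma A.1(b), with the stated probability,

$$
\sum_{\mathcal A}(1+\Gamma)v/\eta=O(z\Lambda/\eta)=O\big(z\sqrt{VT\Lambda}\big).\qquad\square
$$

Define the regret of slot $t$, with cloud latencies replaced by their means, as

$$
\tilde r_t=\sum_{i\in\mathcal L_t}m_i^t+\sum_{i\notin\mathcal L_t}c_i-\mathrm{OPT}.
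$$

Since $C-\mathrm{OPT}\le c^\top x^*\le\min\{C,L\}$, we always have $\tilde r_t\le2L$.

**Lemma A.7.** *Suppose $WT\ge\Lambda$. Condition on the past of a stage with $\theta\le T$ and $\theta C\le3\Lambda$, and put $H=\sqrt{T/\theta}$. The stage has at most $4H$ rounds, and the following hold.*

*(a) For $z\ge1$, outside an event of probability at most $5\delta_0^z$, if $x^*$ is feasible in (3) in every round, then the stage has $\sum_t\tilde r_t\le O(z\Lambda H)$.*

*(b) There is an absolute constant $\varepsilon_0>0$ such that, if $\theta W\le\varepsilon_0\Lambda$, the stage triggers a restart with probability at most $2\delta_0$.*

**Proof.** If $\theta<1/T$, then $H>T$. All claims then follow from $\tilde r_t\le2L$ and $P\le LT\le\Lambda H$. So assume (5), under which the number of rounds was bounded above.

(a) Consider a complete round. The entries of $\check m-\check c$ lie in $[-1,17]$, and $0\le p\tau-k<2$. Rounding thus raises $\tau$ times the objective of (3) by at most $36$. By optimality of $\hat x$,

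$$
\tau(\check m-\check c)^\top(x-x^*)\le36 .
$$

Let $\widehat M$ be the realized edge latency over the round's measured slots. Over these slots,

$$
\begin{aligned}
\sum_t\tilde r_t&=\widehat M-\tau m^\top x^*-\tau c^\top(x-x^*)\\
&\le36+(\widehat M-\tau\check m^\top x)+\tau(\check m-m)^\top x^*+\tau(\check c-c)^\top(x-x^*).
\end{aligned}
$$

In the last term, write $x_i-x_i^*=(1-x_i^*)x_i-x_i^*(1-x_i)$.

Warm-up slots cost at most $4L$ per round. The measured slots of an incomplete round cost at most $\tau C$ plus their edge latency, which is included in $P$. Summing over the stage,

$$
\sum_t\tilde r_t\le P_{\rm end}+E_m+E_c+\sum_b\tau\sum_ix_i^*(1-x_i)[c_i-\check c_i]^++4H(36+4L)+2\theta HC .
$$

The counter rises by at most $L$ per slot and does not rise in Step 3(c), so $P_{\rm end}\le\Lambda H+L$. By (5), $\sqrt{CT\Lambda}\le\sqrt3\,\Lambda H$. Lemmas A.5 and A.6 now give (a).

(b) At any time, $P$ is the sum of three terms:

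- the deviation of the measured edge latency from its conditional mean;
- the sum of $\tau x^\top(m-\check m)$ over the complete rounds so far;
- the mean edge latency measured in the current round, which is at most $2\theta HM$.

Apply (4) to the first term and Lemma A.6 with $z=1$ to the second, and note that $\ell\le\sqrt{WT\Lambda}$. With probability at least $1-2\delta_0$, at all times,

$$
P\le O\big(\theta HW+\sqrt{WT\Lambda}\big)=\Lambda H\cdot O\big(\theta W/\Lambda+\sqrt{\theta W/\Lambda}\big).
$$

For small enough $\varepsilon_0$, this is at most $\Lambda H$. □

We now combine the lemmas.

*Calibration.* Put $W_0=C+B$ and $Q_t=\sum_{s\le t}\sum_i(c_i^s+\beta_i^s)$. Apply Lemma A.1(a) with $\eta=1$ to $c$ and to $\beta$. With probability at least $1-4\delta_0$,

$$
tW_0/2-2\ell\le Q_t\le2tW_0+2\ell\quad\text{for all }t .
$$

So $tW_0\le12\Lambda$ whenever $Q_t<4\Lambda$. Calibration therefore contributes at most $13\Lambda$ to $\sum_t\tilde r_t$. As $h\le\min\{W_0,L\}$, its rate deficit is at most $\min\{13\Lambda,hT\}\le\sqrt{13hTD}$.

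If calibration ends before slot $T$, then $Q/4\le t_0W_0\le3Q$. Hence $WT\ge\Lambda$, and the initial ratio $\theta_0$ satisfies

$$
\Lambda/(8W_0)\le\theta_0\le3\Lambda/W_0,\qquad\theta_0\le t_0/4 .\tag{10}
$$

Otherwise there are no stages.

*Regret.* Stage $g=0,1,\dots$ has $\theta_g=4^{-g}\theta_0$ and $H_g=2^gH_0$. By (10), Lemma A.7 applies to every stage. Let $g^*$ be the least $g\ge0$ with $\theta_gW\le\varepsilon_0\Lambda$. It is determined at the end of calibration. By minimality and (10), $\theta_{g^*}=\Omega(\Lambda/W)$, so $H_{g^*}=O(\sqrt{WT/\Lambda})$.

Apply Lemma A.7(a) to each stage $g\le g^*$ with $z=1+g^*-g$, and apply part (b) to stage $g^*$. The total failure probability is at most $12\delta_0$. Outside these failures no later stage begins, and there are at most $8H_{g^*}$ rounds. On the event of Lemma A.3, the stages contribute to $\sum_t\tilde r_t$ at most

$$
\sum_{g\le g^*}O\big((1+g^*-g)\,2^{g-g^*}\Lambda H_{g^*}\big)=O\big(\sqrt{WT\Lambda}\big).
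$$

By (4), $\mathrm{Reg}(T)-\sum_t\tilde r_t\le2\sqrt{CT\ell}+2\ell$ with probability at least $1-\delta_0$. This proves the regret bound.

*Violation.* Work on the event of Lemma A.3. In every initial segment of a round, including warm-up slots, the share of $\mathcal S^-$ is at most $p$. Indeed, $\mathcal S^-$ comes last and occupies either no slots or $k+1\le p\tau$ slots. So the average cache vector of every round, complete or not, is feasible in (3).

A round that starts after $t$ slots has $\tau\le2t$. This follows from (10) in the first epoch of a stage, and from the length of the preceding epoch otherwise. The round thus ends by slot $5t<10s$. Consequently the rounds that use a given $s$ occupy at most $10s$ slots, and

$$
hT-\sum_t\sum_{i\in\mathcal L_t}\beta_i\le\sqrt{13hTD}+\sum_{s=2^j\le T}180\sqrt{hsz_sD}=O\big(\sqrt{hTD}\big).
$$

If $hT\le\ell$, the violation bound is trivial. Otherwise apply Lemma A.1(a) with $\eta=\sqrt{\ell/(hT)}$. With probability at least $1-\delta_0$, passing to realized arrivals adds at most $2\sqrt{hT\ell}$ to this bound.

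The failure probabilities total at most $(4+4+12+1+1)\delta_0<\delta$. □

## Appendix B. Proof of Theorem 3.2

*Step 1: the confidence terms.* Let all variables be independent Bernoulli($\omega$). Under any algorithm, the total latency is $\mathrm{Bin}(KT,\omega)$, with mean $T\cdot\mathrm{OPT}=dhT$. The total processed rate is stochastically dominated by $\mathrm{Bin}(LT,\omega)$, which has mean $hT$.

Let $Y$ be binomial with mean $\nu$ and success probability at most $1/2$. Klein and Young [20] show that, if $0<\varepsilon\le1/2$ and $\varepsilon^2\nu\ge3$, then $\Pr(Y\ge(1+\varepsilon)\nu)$ and $\Pr(Y\le(1-\varepsilon)\nu)$ are both at least $e^{-9\varepsilon^2\nu}$. For $\delta\le e^{-27}$, take $9\varepsilon^2\nu=\ln(1/\delta)$. For $e^{-27}<\delta\le1/16$ and large $a_1$, the Berry–Esseen theorem gives a deviation of one standard deviation in either direction with probability at least $1/16$.

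This proves the bounds $\Omega(\sqrt{dhT\ln(1/\delta)})$ for regret and $\Omega(\sqrt{hT\ln(1/\delta)})$ for violation. It remains to prove the following, each with probability at least $1/16$:

- regret $\Omega(\sqrt{dhTL})$, when $L$ exceeds a large absolute constant;
- violation $\Omega(\sqrt{hTL\ln d})$, when $L\ln d$ exceeds a large absolute constant.

For $\varepsilon\le\omega/2$, the Kullback–Leibler divergence between Bernoulli($\omega$) and Bernoulli($\omega-\varepsilon$) is at most $4\varepsilon^2/\omega$ in either direction. Given a hidden set $\mathcal H\subseteq\mathcal K$, define two instances.

- *Rate instance*, for $|\mathcal H|=L$. Latencies vanish. Arrivals are Bernoulli, with mean $\omega$ on $\mathcal H$ and $\omega-\varepsilon$ elsewhere.
- *Latency instance.* Here $c_i^t=\beta_i^t=\omega$. Edge latencies are Bernoulli, with mean $\omega-\varepsilon$ on $\mathcal H$ and $\omega$ elsewhere.

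Both are feasible. Let $T_i$ be the number of slots in which $i$ is cached, and put

$$
\Phi=T\min\{L,|\mathcal H|\}-\sum_{i\in\mathcal H}T_i .
$$

The violation in the first instance, and the regret in the second, is at least $\varepsilon\Phi$ minus a martingale term of variance at most $hT$. By Chebyshev's inequality, that term exceeds $4\sqrt{hT}$ with probability at most $1/16$. It therefore suffices to find a prior on $\mathcal H$ under which $\Pr(\Phi\ge LT/8)\ge1/7$, with $\varepsilon LT$ of the required order. Averaging over the prior then yields a fixed instance.

*Step 2: violation, and regret for $d<1000$.* Split the services into $L$ groups of size $d$, and independently put one uniformly chosen member of each group into $\mathcal H$. Take $\varepsilon=\sqrt{\omega\ln d/(200T)}\le\omega/2$, and reveal all variables to the algorithm after each slot.

Consider the reference law in which $\mathcal H$ has the same prior but every service behaves as if it were outside $\mathcal H$. Under this law $\mathcal L_t$ is independent of $\mathcal H$, so

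$$
\mathbb E_0\,d^{|\mathcal L_t\cap\mathcal H|}\le\exp\big(L(1-1/d)\big).
$$

The divergence of the true law from the reference law is at most $4LT\varepsilon^2/\omega=L\ln d/50$. The variational inequality $\mathbb Ef\le\mathrm{KL}+\ln\mathbb E_0e^f$ gives

$$
\mathbb E|\mathcal L_t\cap\mathcal H|\le L\Big(\frac1{50}+\frac{1-1/d}{\ln d}\Big)\le\frac{3L}4 .
$$

Thus $\mathbb E\Phi\ge LT/4$. Since $\Phi\le LT$, it follows that $\Pr(\Phi\ge LT/8)\ge1/7$. As $\varepsilon LT=\sqrt{hTL\ln d/200}$, this proves the violation bound for all $d$ and the regret bound for $d<1000$.

*Step 3: regret for $d\ge1000$.* We may assume $L\ge16$. Use the latency instance, and put each service into $\mathcal H$ independently with probability $1/d$. Let

$$
r=\lceil64T/d\rceil\le65T/d\le T/12,\qquad\varepsilon=\sqrt{\omega/(2048r)}\le\omega/2 .
$$

The event $\{T_i>r\}$ depends on service $i$ only through its first $r$ edge samples. Pinsker's and Markov's inequalities give

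$$
\Pr(T_i>r\mid i\in\mathcal H)\le\Pr(T_i>r\mid i\notin\mathcal H)+\frac1{32}\le\frac{2\,\mathbb ET_i}{r}+\frac1{32}.
$$

Let $J$ count the services $i\in\mathcal H$ with $T_i>r$. Since $\sum_iT_i\le LT$, we get $\mathbb EJ\le L/16$, and so $\Pr(J>L/4)\le1/4$. Chebyshev's inequality gives $\Pr\big(\big||\mathcal H|-L\big|>L/2\big)\le4/L\le1/4$. Hence, with probability at least $1/2$,

$$
\Phi\ge LT/2-JT-r|\mathcal H|\ge LT/8 .
$$

Finally, $\varepsilon LT=\Omega(\sqrt{dhTL})$. □

## Appendix C. Proof of Theorem 4.1

CAD loads services only in warm-up slots, whose latency feedback it ignores. It therefore caches the same sets with and without switching cost, and the violation is unchanged.

Each round has at most $L+1$ loads. On the event of Theorem 3.1, the total number of loads is $O(L\sqrt{WT/\Lambda})\le O(\sqrt{LWT})$. Each load changes the regret by at most one. □
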